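# A Convergence Bound for Distributed Primal-Dual Algorithms over Wireless Networks: Counterexamples and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits Theorem 1 of Yang, Chen, Wong, Saad, Poor, and Cui, which bounds the expected optimality gap of a distributed primal-dual algorithm with lossy uplinks. That theorem is false, so it has no proof at full strength. Three counterexamples identify independent causes: negative multipliers, an incorrect factor in the number of users, and bias from unequal error rates. A corrected bound is then derived from a single one-step inequality. It assumes independent packet errors, convex functions with bounded subgradients on a ball containing the feasible set, and projection of the primal and dual iterates. The bound consists of the usual subgradient term and an explicit bias term that vanishes for equal error rates. For two users, the bias term is optimal within a factor of two. For equal error rates, the projections can be omitted if the estimates used in the original proof hold along the run.**

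***Index Terms*—Primal-dual method, packet errors, convergence rate, counterexample.**

## I. Introduction

When an optimization algorithm runs over a wireless network, some of its messages are lost, and a convergence bound becomes a natural criterion for allocating radio resources. In [1], the authors followed this approach for a primal-dual method run by $N$ users and a base station (BS). Their main theorem bounds the expected optimality gap in terms of the users' error rates. It implies that the bound vanishes for suitable diminishing step sizes, whatever those rates are.

Two lines of earlier work are relevant: primal-dual subgradient methods [2]–[5] and averaging over unreliable links [6]–[10]. The iteration goes back to [2]. Rates for its averaged iterates were derived in [3], and stochastic saddle-point problems were treated in [4]. The authors in [5] analyzed a distributed regularized version, projecting the primal variable onto a ball and the multipliers onto the nonnegative orthant. For federated averaging, it was shown in [6]–[8] that unequal error rates bias the solution, and [7] proposed equalizing them. The work in [9] split the total error into an optimization part and a bias part. In [10], convergence to a reweighted objective was proved for nonsmooth convex losses. These results on bias already suggest that the theorem of [1] cannot hold in general.

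Our goal was a simpler proof of that theorem at full strength. This goal cannot be met, because the theorem is false. We prove the following instead.

- The bound of [1] fails on three explicit instances that satisfy all of its assumptions. It can fail even with one user and no packet errors (Section IV).
- With two projections added, and with subgradients bounded on a ball containing the feasible set, a corrected bound holds for all positive step sizes and all independent error rates below one (Theorem 1).
- Without projections, a corrected bound holds for equal error rates, provided that the estimates used in the proof in [1] hold along the run (Corollary 1).

The proof uses one potential function and needs no separate lemma for the dual iterates. This technique is the classical one of [3], [4], and we do not claim to simplify those works. The reweighted objective and the error splitting follow [7], [9], [10]. Our contribution is the refutation and the corrected statement with its explicit, nearly sharp bias term. We know of no earlier correction of [1].

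## II. System Model and Problem Formulation

### A. Primal-Dual Model

The network seeks a solution $\boldsymbol x^*$ of

$$\min_{\boldsymbol x}\ f(\boldsymbol x)=\frac1N\sum_{n=1}^N f_n(\boldsymbol x)\quad\text{s.t.}\quad \boldsymbol g(\boldsymbol x)\le\boldsymbol 0, \tag{1}$$

where $\boldsymbol g=[g_1,\dots,g_M]^T$ and all $f_n$ and $g_m$ are real-valued convex functions on a Euclidean space. User $n$ holds $\mathcal L_n(\boldsymbol x,\boldsymbol\lambda)=f_n(\boldsymbol x)+\boldsymbol\lambda^T\boldsymbol g(\boldsymbol x)$. The symbol $\nabla$ denotes a subgradient, chosen before the current round is transmitted.

Let $\kappa_n(t)\ge0$, with $\sum_n\kappa_n(t)=1$, be the weight that the BS gives to user $n$ in round $t$. The aggregated direction is

$$\boldsymbol s(t)=\sum_{n=1}^N\kappa_n(t)\Big(\nabla f_n(\boldsymbol x(t))+\sum_{m=1}^M\lambda_m(t)\nabla g_m(\boldsymbol x(t))\Big).$$

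Starting from $\boldsymbol x(0)=\boldsymbol 0$ and $\boldsymbol\lambda(0)=\boldsymbol 0$, with deterministic step sizes $\alpha(t)>0$, the algorithm of [1] is

$$\boldsymbol x(t+1)=\boldsymbol x(t)-\alpha(t)\boldsymbol s(t),\qquad \boldsymbol\lambda(t+1)=\boldsymbol\lambda(t)+\alpha(t)\boldsymbol g(\boldsymbol x(t)). \tag{2}$$

We also consider its projected form

$$\begin{aligned}\boldsymbol x(t+1)&=\Pi_{\mathcal B}\big(\boldsymbol x(t)-\alpha(t)\boldsymbol s(t)\big),\\ \boldsymbol\lambda(t+1)&=\Pi_{[0,S]^M}\big(\boldsymbol\lambda(t)+\alpha(t)\boldsymbol g(\boldsymbol x(t))\big),\end{aligned} \tag{3}$$

where $\Pi$ is Euclidean projection, $\mathcal B=\{\boldsymbol x:\|\boldsymbol x\|\le R\}$, and $R,S>0$. The two iterations coincide as long as (2) stays in $\mathcal B\times[0,S]^M$. With

$$A_T=\sum_{t=0}^{T-1}\alpha(t),\qquad B_T=\sum_{t=0}^{T-1}\alpha(t)^2,$$

the output of either iteration is $\hat{\boldsymbol x}(T)=A_T^{-1}\sum_{t=0}^{T-1}\alpha(t)\boldsymbol x(t)$.

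### B. Wireless Communication Model

The packet of user $n$ is lost with probability $q_n<1$, independently across users and rounds. Let $C_n(t)\in\{0,1\}$ indicate correct reception. The BS averages the received packets, so that $\kappa_n(t)=C_n(t)/\sum_iC_i(t)$.

Rounds in which every packet is lost are disregarded in [1]. As in [7], we make this precise by repeating such a round until some packet arrives. The vectors $(\kappa_n(t))_n$ are then independent and identically distributed over $t$. Define

$$w_n=\mathbb E\,\kappa_n(t),\qquad q_0=\max_nq_n,\qquad q_{\min}=\min_nq_n,\qquad \beta=\frac{q_0-q_{\min}}{1-q_{\min}}.$$

The $w_n$ sum to one. Moreover, $0\le\beta\le q_0$, and $\beta=0$ exactly when all error rates are equal.

**Lemma 1.** For every user $n$,

$$Nw_n\le\frac{1-q_n}{1-q_0}\le\frac1{1-\beta}. \tag{4}$$

*Proof:* For independent Bernoulli variables $C_i$ with means $1-q_i$,

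$$\frac{w_n}{1-q_n}=\frac{1}{1-\prod_iq_i}\ \mathbb E\left[\frac1{1+\sum_{i\ne n}C_i}\right]. \tag{5}$$

Both factors on the right are nondecreasing in every $q_i$. When all $q_i$ are raised to $q_0$, symmetry gives $w_n=1/N$, so (5) becomes $1/(N(1-q_0))$. This proves the first inequality. The second follows from $1-\beta=(1-q_0)/(1-q_{\min})$. ■

### C. Problem Formulation

The quantity to be bounded is

$$\mathcal G(T)=\mathbb E\big(f(\hat{\boldsymbol x}(T))-f(\boldsymbol x^*)\big).$$

Transmit powers and resource blocks affect it through $q_1,\dots,q_N$. As in [1], we seek an upper bound on $\mathcal G(T)$ and make no assertion about the feasibility of $\hat{\boldsymbol x}(T)$.

## III. Convergence Analysis and Resource Allocation

### A. Convergence Analysis

We use the following conditions.

**Assumption 1.** The feasible set of (1) is nonempty and compact, and $\mathcal B$ is the smallest ball centered at the origin that contains it.

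**Assumption 2.** Some point satisfies all constraints strictly, and the multipliers obey $\lambda_m(t)<S$.

**Assumption 3.** At points of $\mathcal B$, all subgradients of $f_n$ and $g_m$ have norm at most $L$.

These are the assumptions of [1], except that Assumption 3 is imposed on $\mathcal B$, as in [5], and not only on the feasible set. Theorem 1 of [1] claims that iteration (2) satisfies

$$\mathcal G(T)\le\frac{R^2+(L+LMS+ML^2R^2)\,B_T\sum_{n=1}^N(1-q_n)}{2N(1-q_0)A_T}. \tag{6}$$

Section IV disproves (6). The corrected statement involves the reweighted objective $f_w=\sum_nw_nf_n$.

**Theorem 1.** Let Assumptions 1 and 3 hold, and run the projected iteration (3), with any $S>0$, over the channel of Section II-B. Put

$$d=L^2(1+MS)^2+4ML^2R^2,\qquad \varepsilon_T=\frac{R^2+d\,B_T}{2A_T}.$$

Then, for every $T\ge1$ and every feasible $\boldsymbol z$,

$$\mathbb E\big(f_w(\hat{\boldsymbol x}(T))-f_w(\boldsymbol z)\big)\le\varepsilon_T, \tag{7}$$

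and

$$\mathcal G(T)\le(1-\beta)\,\varepsilon_T+2\beta LR. \tag{8}$$

*Proof:* See Appendix A. ■

If $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$, then $\varepsilon_T\to0$, and hence $\limsup_T\mathcal G(T)\le2\beta LR$.

The proof in [1] uses several estimates along the run of (2) that do not follow from its assumptions. Granting them gives a result without projections.

**Corollary 1.** Let Assumption 1 hold, and run (2) over the same channel. Suppose that, almost surely for all $t<T$, the subgradients of $f_n$ and $g_m$ used at $\boldsymbol x(t)$ have norm at most $L$, and

$$0\le\lambda_m(t)\le S\ \ \text{for all }m,\qquad \|\boldsymbol g(\boldsymbol x(t))\|^2\le ML^2R^2.$$

Then (7) holds with $d=L^2(1+MS)^2+ML^2R^2$. In particular, if all $q_n$ equal $q$, then

$$\mathcal G(T)\le\frac{R^2+\big((L+LMS)^2+ML^2R^2\big)B_T}{2A_T}. \tag{9}$$

*Proof:* See Appendix A. ■

For equal error rates, (6) differs from (9) in two places: it divides $R^2$ by $N(1-q)$, and it omits the square on $L+LMS$. Thus (6) is valid under the hypotheses of (9) when $N(1-q)\le1$ and $L+LMS\le1$. Example 2 shows that neither of these two restrictions can simply be dropped.

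### B. Resource Allocation

In the setting of Theorem 1, $\beta\le q_0$ gives

$$\mathcal G(T)\le\varepsilon_T+2LR\,q_0,$$

where $\varepsilon_T$ does not depend on the allocation. Minimizing the largest error rate, which is problem (25) of [1], therefore still minimizes a valid upper bound for the projected algorithm.

If the BS knows the error rates, it can also remove the bias by rejection sampling. It keeps each correctly received packet of user $n$ independently with probability $(1-q_0)/(1-q_n)$, and repeats the round if it keeps none. Every effective error rate is then $q_0$, so Theorem 1 gives $\mathcal G(T)\le\varepsilon_T$. An iteration takes $1/(1-q_0^N)$ transmission rounds on average.

## IV. Counterexamples

All three examples satisfy Assumptions 1–3 and have $M=1$. In the first two, all users share one objective. Their trajectories therefore do not depend on the channel or on how empty rounds are handled, and they also cover the lossless case.

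**Example 1 (negative multipliers).** On the real line, take

$$f_n(x)=(x-\tfrac12)^2,\qquad g(x)=\frac{x^2-1}{\sqrt2},\qquad \alpha(t)=\frac1{t+1}.$$

Then $R=1$ and $x^*=1/2$, and we may take $L=3$ and $S=1$. The first step of (2) gives $x(1)=1$ and $\lambda(1)=-1/\sqrt2$. This is a fixed point, because

$$g(1)=0,\qquad f_n'(1)+\lambda(1)g'(1)=1-1=0.$$

Hence $\hat x(T)=1-1/A_T$ and $\mathcal G(T)\to1/4$, whereas the right side of (6) tends to zero.

The faulty step is (b) in [1, (A.7)]. It uses $\lambda_m(t)\ge0$, which (2) does not preserve.

The other two examples show that adding projections does not rescue (6). They use $\boldsymbol x=(u,v)\in\mathbb R^2$, $S=2$, and

$$g(\boldsymbol x)=L\max\{\|\boldsymbol x\|-R,\ -v\}. \tag{10}$$

This function is convex and $L$-Lipschitz. Its feasible set is the upper half of the disc $\mathcal B$, and $(0,R/2)$ is strictly feasible. It vanishes on the diameter $\mathcal I=[-R,R]\times\{0\}$. As long as the iterates remain in $\mathcal I$, the multiplier stays at zero, iterations (2) and (3) coincide, and the hypotheses of Corollary 1 hold.

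**Example 2 (incorrect constants).** Take (10), $f_n(\boldsymbol x)=-Lu$, and any step sizes with $A_T=R/L$. Then $\boldsymbol x^*=(R,0)$ and $\boldsymbol x(t)=(LA_t,0)\in\mathcal I$ for $t\le T$. Since $\sum_{t<T}\alpha(t)A_t=(A_T^2-B_T)/2$,

$$\mathcal G(T)=LR-\frac{L^2(A_T^2-B_T)}{2A_T}=\frac{R^2+L^2B_T}{2A_T}. \tag{11}$$

For a common error rate $q$, the right side of (6) is

$$\frac{1}{2A_T}\left(\frac{R^2}{N(1-q)}+(3L+L^2R^2)B_T\right). \tag{12}$$

First let $L=R=1$ and $\alpha(t)=1/T$. Then (11) equals $\frac12+\frac1{2T}$, while (12) equals $\frac1{2N(1-q)}+\frac2T$. For $N=50$, $q=1/2$, and $T=100$, the true gap is $0.505$ and the claimed bound is $0.04$.

Letting $N,T\to\infty$ shows that no constant multiple of (6) is valid. Since $\mathcal G(T)/\varepsilon_T\to1$ here, the coefficient of $R^2$ in $\varepsilon_T$ is optimal. The same conclusion against (6) holds for every $L=R\le 1/3$, where $L+LMS\le1$: with $\alpha(t)=1/T$, (11) is at least $R^2/2$, while (12) tends to zero.

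Next let $N=1$, $q=0$, $L=5$, and $R=1/2$. Then $L^2=25>21.25=3L+L^2R^2$, so (11) exceeds (12) for every $T$.

The first failure arises in [1, (A.3)], where $\mathbb E\,\kappa_n$ is replaced by its upper bound $1-q_n$ in front of a term that can be negative. The second arises because [1, (A.11)] bounds a norm whose square is needed.

**Example 3 (unequal error rates).** Let $N=2$ and $q_1<q_2=q_0<1$. By (5),

$$\frac{w_2}{w_1}=\frac{(1-q_2)(1+q_1)}{(1-q_1)(1+q_2)}=1-\frac{2\beta}{1+q_0}. \tag{13}$$

Choose $a\in(w_2/w_1,1)$ and $c\in(0,R)$. Take (10) and

$$f_1(\boldsymbol x)=aL|u-c|,\qquad f_2(\boldsymbol x)=L|u+c|,\qquad \alpha(t)=\frac{R-c}{L(t+1)}.$$

Each step changes $u$ by at most $R-c$, and moves it toward $[-c,c]$ whenever $|u|>c$. Hence the iterates remain in $\mathcal I$. Since $a<1$, an optimal point is $\boldsymbol x^*=(-c,0)$.

For $\boldsymbol z=(c,0)$, the triangle inequality gives

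$$f_w(\boldsymbol x)-f_w(\boldsymbol z)\ge(aw_1-w_2)L\,|u-c|.$$

As $aw_1>w_2$ and $\varepsilon_T\to0$, inequality (7) implies $\mathbb E\|\hat{\boldsymbol x}(T)-\boldsymbol z\|\to0$. Since $f$ is Lipschitz,

$$\lim_{T\to\infty}\mathcal G(T)=f(\boldsymbol z)-f(\boldsymbol x^*)=(1-a)Lc>0.$$

The right side of (6) again tends to zero. The faulty step is (c) in [1, (A.9)], which replaces $1-q_n$ by $1-q_0$ in front of differences $f_n(\boldsymbol x(t))-f_n(\boldsymbol x^*)$ that can be negative.

As $a\downarrow w_2/w_1$ and $c\uparrow R$, the limiting gap approaches $2\beta LR/(1+q_0)$ by (13). For two users, the bias term in (8) is therefore optimal within the factor $1+q_0<2$.

## V. Conclusions

Theorem 1 of [1] is false, and remains false when the iterates are projected. For the projected algorithm with bounded subgradients and independent packet errors, we have proved the replacement bound (8). It recovers a vanishing upper bound for suitable step sizes when the error rates are equal or are equalized by the BS. With unequal rates, a nonvanishing term is unavoidable in general.

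## Appendix A: Proof of Theorem 1 and Corollary 1

Fix a feasible $\boldsymbol z$ and define

$$V(t)=\|\boldsymbol x(t)-\boldsymbol z\|^2+\|\boldsymbol\lambda(t)\|^2.$$

Consider one round of (3), omit the argument $t$, and put $\boldsymbol h=\boldsymbol g(\boldsymbol x)-\boldsymbol g(\boldsymbol z)$. By Assumption 3, every $f_n$ and $g_m$ is $L$-Lipschitz on $\mathcal B$. Since $\boldsymbol x,\boldsymbol z\in\mathcal B$ and $\boldsymbol\lambda\in[0,S]^M$, we have $\|\boldsymbol s\|\le L(1+MS)$ and $|h_m|\le2LR$. Thus $\|\boldsymbol s\|^2+\|\boldsymbol h\|^2\le d$.

Projection onto $\mathcal B$ does not increase the distance to $\boldsymbol z$. Also, $\boldsymbol g(\boldsymbol z)\le\boldsymbol 0$ gives $0\le\lambda_m(t+1)\le\max\{0,\lambda_m+\alpha h_m\}$. Therefore,

$$\begin{aligned}
V(t+1)&\le\|\boldsymbol x-\boldsymbol z-\alpha\boldsymbol s\|^2+\|\boldsymbol\lambda+\alpha\boldsymbol h\|^2\\
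&\le V(t)-2\alpha\big(\boldsymbol s^T(\boldsymbol x-\boldsymbol z)-\boldsymbol\lambda^T\boldsymbol h\big)+\alpha^2d\\
&\overset{(a)}{\le}V(t)-2\alpha\sum_{n=1}^N\kappa_n\big(f_n(\boldsymbol x)-f_n(\boldsymbol z)\big)+\alpha^2d.
\end{aligned} \tag{A.1}$$

Here (a) is the subgradient inequality for the functions $\mathcal L_n(\cdot,\boldsymbol\lambda)$, which are convex because $\boldsymbol\lambda\ge\boldsymbol 0$, averaged with the weights $\kappa_n$.

The weights $\kappa_n(t)$ are independent of $\boldsymbol x(t)$ and have means $w_n$. Taking expectations, summing over $t<T$, and using $V(0)\le R^2$ and $V(T)\ge0$ yields

$$2\sum_{t=0}^{T-1}\alpha(t)\,\mathbb E\big(f_w(\boldsymbol x(t))-f_w(\boldsymbol z)\big)\le R^2+d\,B_T. \tag{A.2}$$

Dividing by $2A_T$ and using the convexity of $f_w$ proves (7).

To obtain (8), write

$$f=(1-\beta)f_w+\sum_{n=1}^N\Big(\frac1N-(1-\beta)w_n\Big)f_n. \tag{A.3}$$

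By Lemma 1, the coefficients in the last sum are nonnegative, and they add up to $\beta$. That sum therefore varies by at most $2\beta LR$ over $\mathcal B$, which contains both $\hat{\boldsymbol x}(T)$ and $\boldsymbol x^*$. Applying (7) with $\boldsymbol z=\boldsymbol x^*$ proves (8). ■

For Corollary 1, take $\boldsymbol h=\boldsymbol g(\boldsymbol x)$ instead. The first line of (A.1) is then an equality by (2), and the second follows from the assumed estimates with the smaller $d$. Step (a) still holds because $\boldsymbol\lambda^T\boldsymbol g(\boldsymbol z)\le0$. Hence (A.2) and (7) follow as before. For equal error rates, $f_w=f$ by symmetry, which gives (9). ■
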